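\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{\widetilde\Sigma}

\begin{document}

\title[The free logarithmic Sobolev inequality on the circle]
{A sum-of-squares proof of the free logarithmic Sobolev inequality on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q$ be a real function on the unit circle such that
$Q(e^{it})-\frac\rho2t^2$ is convex for some $\rho>-1/2$. Hiai, Petz and Ueda
derived a free logarithmic Sobolev inequality (for $Q$ of class $C^1$) and a
free transportation cost inequality for such potentials from random matrices.
We prove the first by writing the relative free Fisher information as a sum of
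squares, and the second by Fubini's theorem and Parseval's identity. Their
constants are multiplied by $3/4$ and, for the squared distance, by $1/2$.
We also include the known short proof of the transportation cost inequality for
uniformly convex potentials and compactly supported measures on the line.
\end{abstract}

\maketitle

\section*{Introduction}

The logarithmic Sobolev inequality (LSI) of L.~Gross \cite{G} bounds relative
entropy by relative Fisher information, and the transportation cost inequality
(TCI) of M.~Talagrand \cite{Ta} bounds the squared Wasserstein distance by
relative entropy. On a Riemannian manifold both follow from a positive lower
curvature bound \cite{BE,OV}. Their free analogs on $\bR$, which involve the
relative free entropy $\tS_Q$ of \cite{BS}, are due to Ph.~Biane \cite{Bi} and
to Biane and D.~Voiculescu \cite{BV}.

F.~Hiai, D.~Petz and Y.~Ueda \cite{HPU} carried this theory over to the unit
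circle $\bT$. Their main result \cite[Theorem 3.3]{HPU} is the free LSI
$$
\tS_Q(\mu)\le\frac1{1+2\rho}F_Q(\mu)
$$
for all probability measures $\mu$ on $\bT$. Here $F_Q$ is the relative free
Fisher information, $Q$ is $C^1$, and $Q(e^{it})-\frac\rho2t^2$ is convex with
$\rho>-1/2$. Under the same convexity condition they obtained the free TCI
$W(\mu,\mu_Q)^2\le\frac2{1+2\rho}\tS_Q(\mu)$, where $\mu_Q$ is the equilibrium
measure \cite[Theorem 5.1]{HPU}. They also extended the TCI of \cite{BV} to
uniformly convex potentials on $\bR$ \cite[Theorem 4.5]{HPU}. On the circle
their proofs combine the classical inequalities on $\mathrm{SU}(n)$, a large
deviation principle and a regularization.

Other proofs followed. M.~Ledoux \cite{Le} on $\bR$, and Hiai and Petz
\cite{HP} for the TCI on $\bT$, used Pr\'ekopa--Leindler inequalities for random
matrices. Mass transport replaced random matrices in \cite{P1,LP} on $\bR$ and
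in I.~Popescu's paper \cite{P2} on $\bT$. The last is the closest work to ours
and has the most direct earlier proofs we know on the circle. It develops
transport tools for a modified Wasserstein distance and uses them to recover
both inequalities with the constants of \cite{HPU}, along with HWI and
Brunn--Minkowski inequalities.

Our main purpose is to show that the free LSI on $\bT$ needs neither random
matrices nor mass transport, because it can be read off from one identity.
Let $p\in L^3$ and $q$ be the densities of $\mu$ and $\mu_Q$, let $H$ be the
Hilbert transform, and let $v$ be $H(p-q)$ centered with respect to $\mu$. Then
$$
3F_Q(\mu)=\int(p-q)^2p+\iint k(x,y)\bigl(v(x)^2+v(x)v(y)+v(y)^2\bigr),
$$
where $k(x,y)=1+(Q'(x)-Q'(y))\cot\frac{x-y}2$. This is the mean value property
of a product of three analytic functions. The convexity condition gives
$k\ge1+2\rho$, and Parseval's identity then yields, in \S2,
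$$
\tS_Q(\mu)\le\frac3{4(1+2\rho)}F_Q(\mu).
$$
Neither $Q$ nor $\mu$ has to be smoothed, and no potential theory is used. The
deepest tool is M.~Riesz's theorem on $H$, which already underlies the
definition of $F_Q$.

The ingredients are classical. The cubic mean value formula is a form of
Cotlar's identity \cite{Co}. For $Q\equiv0$ it gives Voiculescu's formula
$F_0(\mu)=\frac13(\int p^3-1)$ \cite[Corollary 8.8]{V}; see also \cite[\S5]{BP}
for its use in that case. The Fourier expansion of the energy, and the
integral formula and positivity of $q$ for $C^3$ potentials, are in
\cite[\S3]{P2}. What appears to be new is the identity above, in which the
kernel that represents $q$ also controls the Fisher information.

We treat the two TCI's of \cite{HPU} as well. The one on $\bR$ is known to
follow in a few lines from displacement convexity, and \S3 records that argument
with no claim of novelty. In \S4 we deduce from $q\ge1+2\rho$ that, under the
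convexity condition on $\bT$,
$$
W(\mu,\mu_Q)^2\le\frac1{1+2\rho}\tS_Q(\mu).
$$
This is the constant conjectured in \cite{P2}. Section 5 contains remarks on
the constants.

\section{Preliminaries}

\subsection{Notations}
We identify $\bT$ with $\bR/2\pi\bZ$ and functions on $\bT$ with periodic
functions on $\bR$. Integrals written without a measure, and the spaces $L^r$,
refer to the Haar probability measure $dx/2\pi$ in each variable. For
$\mathcal X=\bT$ or $\bR$, let $\cM(\mathcal X)$ be the set of Borel
probability measures and $d$ the geodesic distance. As in \cite{HPU}, the
\emph{Wasserstein distance} is normalized by
$$
W(\mu,\nu)^2:=\inf_\gamma\iint\tfrac12d(x,y)^2\,d\gamma(x,y),
$$
where $\gamma$ runs over the couplings of $\mu$ and $\nu$. On $\bT$ we write
$\hat\mu(n):=\int e^{-inx}\,d\mu(x)$, and likewise for functions.

\subsection{The Hilbert transform}
For $0<\eps<\pi$ put
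$$
(H_\eps f)(x):=\int_{d(x,y)>\eps}f(y)\cot\frac{x-y}2\,\frac{dy}{2\pi}.
$$
We use M.~Riesz's theorem in the following standard form
\cite[Chapters IV and VII]{Zy}. If $f\in L^r$ with $1<r<\infty$, then as
$\eps\searrow0$ the functions $H_\eps f$ converge a.e.\ and in $L^r$ to a
function $Hf$, and $\widehat{Hf}(n)=-i\,\mathrm{sgn}(n)\hat f(n)$. In
particular $H1=0$, $\int Hf=0$ and $H^2f=-f+\int f$. Also $\int fHf=0$ for real
$f\in L^2$.

Let $\cH^3$ be the space of $L^3$ functions whose Fourier coefficients of
negative index vanish. It contains the constants and $f+iHf$ for each
$f\in L^3$. We have
\begin{equation}\label{mean}
\int f^2g=\Bigl(\int f\Bigr)^2\int g,\qquad f,g\in\cH^3.
\end{equation}
This is clear for polynomials in $e^{ix}$. Those are dense in $\cH^3$ by
Fej\'er's theorem, and both sides are continuous by H\"older's inequality.

\subsection{Free entropy and free Fisher information on $\bT$}
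The \emph{free entropy} of $\mu\in\cM(\bT)$ is
\begin{equation}\label{energy}
\Sigma(\mu):=\iint\log|e^{ix}-e^{iy}|\,d\mu(x)\,d\mu(y)
=-\sum_{n\ge1}\frac{|\hat\mu(n)|^2}n\in[-\infty,0].
\end{equation}
For the second equality, put $t=x-y$ in
$\log|1-re^{it}|=-\sum_{n\ge1}r^n\cos(nt)/n$, integrate, and let $r\nearrow1$.
Monotone convergence applies because $r^{-1}|1-re^{it}|^2=r+r^{-1}-2\cos t$
decreases in $r\in(0,1)$.

For a real continuous $Q$ set $E_Q(\mu):=-\Sigma(\mu)+\int Q\,d\mu$. The
\emph{relative free entropy} is $\tS_Q(\mu):=E_Q(\mu)-\inf E_Q$, and the
\emph{equilibrium measure} $\mu_Q$ is the minimizer of $E_Q$. For Lipschitz
$Q$, the \emph{relative free Fisher information} is
$$
F_Q(\mu):=\int(Hp-Q')^2p-\Bigl(\int Q'p\Bigr)^2
$$
if $\mu$ has a density $p\in L^3$, and $F_Q(\mu):=+\infty$ otherwise.

\section{Free LSI for measures on $\bT$}

Throughout this section $Q$ is a real function on $\bT$ such that
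\begin{equation}\label{convex}
Q(x)-\frac\rho2x^2\ \text{ is convex on $\bR$},\qquad\kappa:=1+2\rho>0.
\end{equation}
Since $Q$ is periodic, it follows that $Q$ is Lipschitz and $\rho\le0$. Define,
almost everywhere,
$$
q:=1-HQ',\qquad k(x,y):=1+\bigl(Q'(x)-Q'(y)\bigr)\cot\frac{x-y}2.
$$
The kernel $k$ is symmetric. By \S\S1.2 we have $q\in L^3$, $\int q=1$ and
$Hq=Q'$.

\begin{lemma}\label{L-kernel}
Under \eqref{convex} the following hold.
\begin{itemize}
\item[(i)] $k\ge\kappa$ and $q(x)=\int k(x,y)\frac{dy}{2\pi}\ge\kappa$ almost
everywhere.
\item[(ii)] $E_Q$ has a unique minimizer $\mu_Q$, its density is $q$, and
$$
\tS_Q(\mu)=\sum_{n\ge1}\frac{|\hat\mu(n)-\hat q(n)|^2}n,\qquad\mu\in\cM(\bT).
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take representatives with $0<|x-y|\le\pi$ at which $Q$ is differentiable.
Then
$$
\frac{Q'(x)-Q'(y)}{x-y}\ge\rho,\qquad0\le(x-y)\cot\frac{x-y}2\le2.
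$$
As $\rho\le0$, this gives $k\ge1+2\rho$. Since the cotangent is odd, the
integral of $k(x,\cdot)$ over $\{y:d(x,y)>\eps\}$ equals
$1-\eps/\pi-(H_\eps Q')(x)$. Let $\eps\searrow0$ and use monotone convergence.

(ii) The Fourier series of $Q$ converges absolutely because $Q'\in L^2$, and
$\hat Q(n)=-\hat q(n)/n$ for $n\ge1$. So \eqref{energy} gives
$$
E_Q(\mu)=\hat Q(0)+\sum_{n\ge1}
\frac{|\hat\mu(n)|^2-2\,\mathrm{Re}\bigl(\hat q(n)\overline{\hat\mu(n)}\bigr)}n
=C+\sum_{n\ge1}\frac{|\hat\mu(n)-\hat q(n)|^2}n
$$
with a finite constant $C$ independent of $\mu$. By (i), $q$ is a probability
density, and the assertion follows.
\end{proof}

\begin{thm}\label{T-LSI}
Let $Q$ be a real function on $\bT$ such that $Q(x)-\frac\rho2x^2$ is convex on
$\bR$, where $\rho>-1/2$. Then
$$
\tS_Q(\mu)\le\frac3{4(1+2\rho)}F_Q(\mu),\qquad\mu\in\cM(\bT).
$$
\end{thm}

In particular $F_Q\ge0$, so the theorem contains \cite[Theorem 3.3]{HPU}.

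\begin{proof}
We may assume that $\mu$ has a density $p\in L^3$. Put
$$
u:=p-q,\qquad c:=\int Q'p,\qquad v:=Hu+c=Hp-Q'+c.
$$
Then $u,v\in L^3$, $\int u=0$, $\int v=c$ and $Hv=-u$. From $\int pHp=0$ we get
$\int(Hp-Q')p=-c$, and therefore
$$
F_Q(\mu)=\int v^2p.
$$

The functions $f:=u+iv$ and $g:=p+i(v+Q')=p+iHp+ic$ belong to $\cH^3$ and have
means $ic$ and $1+ic$. The real part of \eqref{mean} reads
$$
\int(u^2-v^2)p-2\int uv(v+Q')=-c^2.
$$
Substituting $uv^2=v^2p-v^2q$ we obtain
\begin{equation}\label{cubic}
3F_Q(\mu)=\int u^2p+2\int v^2q+\Bigl(c^2-2\int uvQ'\Bigr).
\end{equation}

The last two terms are integrals against $k$. First, Lemma \ref{L-kernel}\,(i)
gives
$$
\iint k(x,y)\bigl(v(x)^2+v(y)^2\bigr)=2\int v^2q<\infty.
$$
Hence $k(x,y)v(x)v(y)$ is integrable. Integrating it over $\{d(x,y)>\eps\}$ and
letting $\eps\searrow0$, we find
$$
\iint k(x,y)v(x)v(y)=c^2+2\lim_{\eps\searrow0}\int Q'v\,H_\eps v
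=c^2-2\int uvQ'.
$$
Thus \eqref{cubic} becomes
\begin{equation}\label{sos}
3F_Q(\mu)=\int u^2p+\iint k(x,y)\bigl(v(x)^2+v(x)v(y)+v(y)^2\bigr).
\end{equation}

Now $p\ge0$, $k\ge\kappa$, and $a^2+ab+b^2\ge0$ for real $a,b$. Also
$\int v^2=\int u^2+c^2$. By Parseval's identity and Lemma \ref{L-kernel}\,(ii),
$$
3F_Q(\mu)\ge\kappa\Bigl(2\int v^2+c^2\Bigr)\ge2\kappa\int u^2
=4\kappa\sum_{n\ge1}|\hat u(n)|^2\ge4\kappa\,\tS_Q(\mu).
$$
This is the asserted inequality.
\end{proof}

\section{Free TCI for measures on $\bR$}

Let $Q$ be a real function on $\bR$ with $Q(x)-\frac\rho2x^2$ convex for some
$\rho>0$. Define $E_Q$ and $\tS_Q$ as in \S\S1.3, now with the kernel
$\log|x-y|$. Since $Q$ is continuous and grows at least quadratically, $E_Q$
has a unique minimizer $\mu_Q\in\cM(\bR)$, which has compact support and finite
energy \cite[Theorem I.1.3]{ST}.

The next statement is \cite[Theorem 4.5]{HPU}. The proof is R.~McCann's
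displacement convexity argument \cite{Mc}. Its application to the logarithmic
energy is known; see \cite{Bl,P1} and \cite[Theorem 2]{LP}.

\begin{thm}\label{T-line}
For $Q$ and $\rho>0$ as above and every compactly supported $\mu\in\cM(\bR)$,
$$
W(\mu,\mu_Q)^2\le\frac1\rho\tS_Q(\mu).
$$
\end{thm}

\begin{proof}
Assume $E_Q(\mu)<\infty$. Let $X$ and $Y$ be the quantile functions of $\mu$
and $\mu_Q$ on $(0,1)$; they are bounded and nondecreasing. For $0<t<1$ let
$\mu_t$ be the law of $Z:=tX+(1-t)Y$. Monotonicity gives
$$
|Z(r)-Z(s)|=t|X(r)-X(s)|+(1-t)|Y(r)-Y(s)|.
$$
By the convexity of $-\log$ and of $Q(x)-\frac\rho2x^2$,
$$
E_Q(\mu_Q)\le E_Q(\mu_t)\le tE_Q(\mu)+(1-t)E_Q(\mu_Q)
-\frac\rho2t(1-t)\int_0^1(X-Y)^2\,ds.
$$
Since $(X,Y)$ couples $\mu$ and $\mu_Q$, we get
$\rho(1-t)W(\mu,\mu_Q)^2\le\tS_Q(\mu)$. Let $t\searrow0$.
\end{proof}

\section{Free TCI for measures on $\bT$}

\begin{thm}\label{T-TCI}
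Let $Q$ be a real function on $\bT$ such that $Q(x)-\frac\rho2x^2$ is convex on
$\bR$, where $\rho>-1/2$. Then
$$
W(\mu,\mu_Q)^2\le\frac1{1+2\rho}\tS_Q(\mu),\qquad\mu\in\cM(\bT).
$$
\end{thm}

A chord is no longer than its arc, so the same bound holds for the Wasserstein
distance of the chordal metric. Hence the theorem contains
\cite[Theorem 5.1]{HPU}.

The proof rests on a comparison of $W$ with a negative Sobolev norm. With an
extra factor $4$ such a comparison holds in every dimension \cite{Pe}. We avoid
that factor by a periodic variant of the familiar device of computing a
one-dimensional transportation cost from distribution functions (see
\cite{BL}).

\begin{lemma}\label{L-W}
Let $\mu,\nu\in\cM(\bT)$, and suppose that $\nu$ has a density bounded below by
a constant $\kappa>0$. Then
$$
\kappa\,W(\mu,\nu)^2\le\sum_{n\ge1}\frac{|\hat\mu(n)-\hat\nu(n)|^2}{n^2}.
$$
\end{lemma}

\begin{proof}
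Let $M,N$ be nondecreasing right-continuous functions on $\bR$ whose Stieltjes
measures are the periodic extensions of $2\pi\mu$ and $2\pi\nu$. Both commute
with translation by $2\pi$, and $N$ is absolutely continuous with
$N'\ge\kappa$. Add a constant to $M$ so that the periodic function $U:=M-N$ has
mean zero. Since $in\hat U(n)=\hat\mu(n)-\hat\nu(n)$, the series in the lemma
equals $\frac12\int U^2$.

Put $X(s):=\inf\{x:M(x)\ge s\}$ and $Y:=N^{-1}$, so that $X(s)\le x$ if and
only if $s\le M(x)$. Taken modulo $2\pi$, the maps $X$ and $Y$ send the Haar
measure to $\mu$ and $\nu$. Thus $W(\mu,\nu)^2\le\frac12\int(X-Y)^2$.

Let $D$ be the set of $(x,s)\in\bR^2$ for which exactly one of the inequalities
$s\le M(x)$ and $s\le N(x)$ holds. Its section at fixed $x$ is an interval with
endpoints $M(x),N(x)$, and its section at fixed $s$ is an interval with
endpoints $X(s),Y(s)$. Consider $w(x,s):=\chi_D(x,s)\,|N(x)-s|$. Since
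$|N(x)-s|\ge\kappa|x-Y(s)|$, we have
$$
\int_\bR w(x,s)\,ds=\frac12U(x)^2,\qquad
\int_\bR w(x,s)\,dx\ge\frac\kappa2\bigl(X(s)-Y(s)\bigr)^2.
$$
The function $w$ is invariant under translation by $(2\pi,2\pi)$. The strips
$\{0\le x<2\pi\}$ and $\{0\le s<2\pi\}$ are both fundamental domains for this
translation, so $w$ has the same integral over each. Therefore
\begin{equation}\label{area}
\kappa\int(X-Y)^2\le\int U^2,
\end{equation}
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-TCI}]
By Lemma \ref{L-kernel} we may apply Lemma \ref{L-W} with $\nu=\mu_Q$ and
$\kappa=1+2\rho$. Since $1/n^2\le1/n$, the resulting series is at most
$\tS_Q(\mu)$.
\end{proof}

\section{Concluding remarks}

\subsection{The constant in the free LSI}
The optimality of $1/(1+2\rho)$ was left open in \cite[\S\S6.2]{HPU}. Popescu
\cite[\S1]{P2} pointed out that it is not sharp and conjectured that half of it
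is the optimal constant, at least for $Q\equiv0$. Halving is in fact not
possible in that case. For $0<a\le1/3$ let $\mu$ have the density
$p=1+2a\cos x-2a^2\cos2x$. Then
$$
\tS_0(\mu)=a^2+\frac{a^4}2,\qquad
F_0(\mu)=\frac13\Bigl(\int p^3-1\Bigr)=2a^2.
$$
So for $Q\equiv0$ the best constant lies in $(1/2,3/4]$. We do not determine
it.

\subsection{The constant in the free TCI}
For $Q\equiv0$ and $\rho=0$ the constant in Theorem \ref{T-TCI} is optimal.
Let $\mu$ have the density $1+2a\cos x$ with $0<a\le1/2$, so that
$\tS_0(\mu)=a^2$, and put $W:=W(\mu,dx/2\pi)\le a$. Integrate
$$
\cos x-\cos y\le|\sin y|\,d(x,y)+\tfrac12d(x,y)^2
$$
against couplings of $\mu$ and the Haar measure. The Cauchy--Schwarz inequality
gives $a\le W+W^2$, whence $W/a\to1$ as $a\searrow0$. No optimality is claimed
for $\rho<0$.

\subsection{The modified Wasserstein distance}
The conjecture following (1.7) in \cite{P2} is stated for a larger distance
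$\mathcal W_2(\mu,\nu)$. This is the supremum of the quadratic Wasserstein
distances on $\bR$, without the factor $\frac12$ in the cost, between lifts of
$\mu$ and $\nu$ to half-open intervals of length $2\pi$, taken over pairs of
lifts with equal means. Our proof covers it too.

In the notation of Lemma \ref{L-W}, any two lifts are the laws of $X(s+s_0)$
and $Y(s+s_1)$ for some $s_0,s_1$, with $s$ uniform on $(0,2\pi)$. Integrating
$\chi_{\{s\le M(x)\}}-\chi_{\{s\le N(x)\}}$ over the two strips gives
$\int(Y-X)=\int U=0$. Hence the means of the lifts differ by $s_0-s_1$. Equal
means thus force $s_0=s_1$, so that $\mathcal W_2(\mu,\nu)^2\le\int(X-Y)^2$.
Under \eqref{convex}, inequality \eqref{area} and Lemma \ref{L-kernel} now give
$$
\Bigl(\rho+\frac12\Bigr)\mathcal W_2(\mu,\mu_Q)^2\le\tS_Q(\mu),
\qquad\mu\in\cM(\bT).
$$
This is the conjectured inequality, since the parameter called $\rho$ in
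\cite{P2} is our $\rho+\frac12$.

\end{document}
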